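\documentclass[10pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem*{theorem}{Theorem}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bgamma}{\boldsymbol{\gamma}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\cN}{\mathcal{N}}

\title{A Short Proof of the Error Rates for\\ Sparse Automatic Relevance Determination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note concerns the selection of active terms by automatic relevance determination (ARD).
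Rudy and Sapsis found the exact false positive and false negative rates of five sparse variants of ARD when the features are orthogonal.
We derive all of these rates from one scalar identity, which is read directly from a single step of the algorithm.
The proof does not use the marginal likelihood, matrix inversion formulas or stationarity conditions, and it treats the regularized and unregularized methods together.
It also shows that the fixed point of the algorithm exists and is unique.
\end{abstract}

\section{Introduction}\label{sec:intro}

When a regression model is built from a large library of candidate functions, deciding which candidates belong in it can matter more than estimating their coefficients.
Automatic relevance determination (ARD), or sparse Bayesian learning \cite{tipping}, makes this decision by learning a prior variance for each coefficient and dropping the terms whose variance is zero.
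The variances can be computed with the reweighted $\ell^1$ iteration of Wipf and Nagarajan \cite{wipf}.

With nonlinear system identification in view, Rudy and Sapsis \cite{rudy} studied five ways to make the output of this iteration sparser.
Two regularize the iteration, and three, including the method of Zhang and Lin \cite{zhang}, threshold its result.
Their main analytical result gives, for orthogonal features, the exact probability that each method adds a spurious term or misses a true one.
In particular, ARD itself keeps each spurious term with probability about $0.32$, however small the noise.

Several parts of this result have earlier counterparts for maximizers of the marginal likelihood.
Faul and Tipping \cite{faul} found the maximizer in one variance and the resulting pruning rule, and Babacan et al.\ \cite{babacan} extended the rule to an exponential hyperprior.
For orthogonal features, pruning probabilities were computed by Aravkin et al.\ \cite{aravkin} and by Yee and Atchad\'e \cite{yee}, who also analyzed a thresholded estimator.
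Shutin et al.\ \cite{shutin} related the coordinatewise rule to the scheme of \cite{wipf}.
More recently, Li et al.\ \cite{li} studied stationary points under general hyperpriors, and Ollila et al.\ \cite{ollila} gave closed-form updates whose fixed points are the stationary points of the marginal likelihood.
For orthogonal features, one of those updates reduces to the case $\lambda=0$ of Eq.~\eqref{eq:step} below.

We give a shorter proof of the full result of \cite{rudy}.
Each step of the iteration produces a coefficient and a variance.
Rudy and Sapsis eliminate the variance, which leads to a quadratic equation for ARD and to a cubic once the hyperprior is added.
We eliminate the coefficient.
The fixed point condition then becomes Eq.~\eqref{eq:key}, in which the selection rule is visible without solving anything.
The rates and the closed form of the ARD estimate are due to the authors cited above; our contribution is the derivation, which uses none of their results.

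Section~\ref{sec:setup} describes the model and the iteration.
Sections~\ref{sec:reg} and~\ref{sec:thr} treat the regularized and the thresholded methods.
Section~\ref{sec:comp} collects the outcome as a theorem and compares the proof with earlier ones, and Section~\ref{sec:disc} discusses its scope.

\section{Setup}\label{sec:setup}

The observations are
\begin{equation}
\by=\bTheta\bxi+\bnu,\qquad \bnu\sim\cN(0,\sigma^2\bI),\qquad
\bTheta^T\bTheta=\diag(\rho_1,\dots,\rho_d),
\label{eq:model}
\end{equation}
where $\bxi\in\mathbb{R}^d$ is fixed and every $\rho_i>0$.
As in the analysis of \cite{rudy}, $\sigma^2>0$ is known and is not re-estimated.
Writing $\bTheta_i$ for the $i$th column, the least squares coefficients and their variances are
\begin{equation}
z_i=\bTheta_i^T\by/\rho_i,\qquad s_i=\sigma^2/\rho_i .
\label{eq:zs}
\end{equation}
The $z_i$ are independent, and $z_i\sim\cN(\xi_i,s_i)$.

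All five methods are built on Alg.~\ref{alg:step}, which updates a vector $\bgamma\in[0,\infty)^d$ of prior variances.
Here $\bGamma=\diag(\bgamma)$, $\alpha>0$ and $\lambda\ge0$.
Following \cite{rudy}, the output of the iteration is taken to be a fixed point.
Term $i$ is \emph{active} if $\gamma_i>0$, which at a fixed point is the same as $b_i\neq0$.

\begin{algorithm}[H]
\caption{One step $\bgamma\mapsto\bgamma^+$ with parameters $\alpha,\lambda$}
\label{alg:step}
\begin{algorithmic}[1]
\STATE $c_i=\bTheta_i^T\left(\alpha\sigma^2\bI+\bTheta\bGamma\bTheta^T\right)^{-1}\bTheta_i+\lambda$
\STATE $\bb=\argmin_{\bb}\left\{\|\by-\bTheta\bb\|^2+2\alpha\sigma^2\sum_i\sqrt{c_i}\,|b_i|\right\}$
\STATE $\gamma_i^+=|b_i|/\sqrt{c_i}$
\end{algorithmic}
\end{algorithm}

We say that a method has \emph{cutoff} $\psi$ for term $i$ if the term is active in its output whenever $|z_i|>\psi$ and inactive whenever $|z_i|<\psi$.
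Since $z_i$ is Gaussian, such a method has the following false positive rate (for $\xi_i=0$) and false negative rate (for $\xi_i\ne0$):
\begin{equation}
FP=1-\erf\left(\frac{\psi}{\sqrt{2s_i}}\right),\qquad
FN=\frac12\left(\erf\left(\frac{\xi_i+\psi}{\sqrt{2s_i}}\right)-\erf\left(\frac{\xi_i-\psi}{\sqrt{2s_i}}\right)\right).
\label{eq:rates}
\end{equation}
It remains to find a cutoff for each method.
We drop the index $i$ when only one term is involved.

\section{Regularization Based Methods}\label{sec:reg}

Plain ARD is Alg.~\ref{alg:step} with $\alpha=1$ and $\lambda=0$.
Variance inflation (ARDvi) allows any $\alpha$, with $\lambda=0$.
The exponential hyperprior (ARDr) allows any $\lambda$, with $\alpha=1$.\footnote{This is the case of ARDr for which \cite{rudy} derives rates. There, lines 2 and 3 are written as a joint minimization of $\sigma^{-2}\|\by-\bTheta\bb\|^2+\sum_i(b_i^2/\gamma_i+c_i\gamma_i)$. The two forms agree because $b^2/\gamma+c\gamma$ has minimum $2\sqrt c\,|b|$, attained only at $\gamma=|b|/\sqrt c$ (with $0/0=0$). The sign of $\lambda$ follows line 3 of their Algorithm 3 and their analysis; line 4 misprints it.}

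\subsection{One step for orthogonal features}

Put $a=\alpha s$ and $v=a+\gamma$.
By orthogonality, $\bTheta_i$ is an eigenvector of $\alpha\sigma^2\bI+\bTheta\bGamma\bTheta^T$ with eigenvalue $\alpha\sigma^2+\rho\gamma=\rho v$.
Line 1 therefore gives $c=1/v+\lambda$.

Up to a constant, the objective in line 2 is a sum over the terms of $\rho\left((b-z)^2+2a\sqrt c\,|b|\right)$.
Giving $b$ the sign of $z$ and completing the square yields the usual soft threshold, $|b|=\max\{0,|z|-a\sqrt c\}$.
Line 3 now reads $a+\gamma^+=\max\{a,|z|/\sqrt c\}$, that is,
\begin{equation}
v^+=\max\left\{a,\ \frac{|z|}{H(v)}\,v\right\},\qquad\text{where } H(v)=\sqrt{v+\lambda v^2}.
\label{eq:step}
\end{equation}

\subsection{Sparsity properties of ARDvi and ARDr}

By Eq.~\eqref{eq:step}, $v^+=v$ means that $v\ge a$ and $H(v)\ge|z|$, with equality in at least one of the two.
Since $H$ is an increasing bijection of $[0,\infty)$, this is the single equation
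\begin{equation}
\boxed{\,H(a+\gamma)=\max\{H(a),\,|z|\}.\,}
\label{eq:key}
\end{equation}
Hence there is exactly one fixed point $\gamma\ge0$, and it is positive if and only if $|z|>H(a)$.
The cutoff is $H(\alpha s)$, and in particular
\begin{equation}
\psi_{\mathrm{vi}}=\sqrt{\alpha s},\qquad \psi_{\mathrm{r}}=\sqrt{s+\lambda s^2}.
\label{eq:psi_reg}
\end{equation}

\section{Thresholding Based Methods}\label{sec:thr}

The three sequential thresholding methods (STSBL) first run plain ARD.
On the active columns they form the Gaussian posterior, with covariance and mean
\begin{equation}
\bSigma=\left(\sigma^{-2}\bTheta^T\bTheta+\bGamma^{-1}\right)^{-1},\qquad \bmu=\sigma^{-2}\bSigma\bTheta^T\by .
\label{eq:post}
\end{equation}
Given $\tau>0$, an active term with marginal posterior $\cN(\mu,\Sigma)$ is kept if
\begin{equation}
\begin{aligned}
|\mu|&\ge\tau &&\text{(magnitude, M-STSBL)},\\
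\cN(0\,|\,\mu,\Sigma)=(2\pi\Sigma)^{-1/2}e^{-\mu^2/(2\Sigma)}&\le\tau &&\text{(likelihood, L-STSBL)},\\
\mu^2/(2\Sigma)&\ge\tau &&\text{(sparse prior, MAP-STSBL)}.
\end{aligned}
\label{eq:tests}
\end{equation}
The other columns are deleted, and the procedure is repeated until nothing more is removed.

\subsection{The posterior for orthogonal features}

For plain ARD, Eq.~\eqref{eq:key} says that $s+\gamma=\max\{s,z^2\}$.
An active term thus has $|z|>\sqrt s$ and $\gamma=z^2-s$.
The matrix $\bSigma$ is diagonal, with $\Sigma=(1/s+1/\gamma)^{-1}=s\gamma/z^2$ and $\mu=\Sigma z/s=\gamma/z$.
Therefore
\begin{equation}
|\mu|=|z|-\frac{s}{|z|},\qquad \Sigma=s-\frac{s^2}{z^2},\qquad \frac{\mu^2}{\Sigma}=\frac{z^2}{s}-1 .
\label{eq:three}
\end{equation}
(The first formula is Breiman's nonnegative garrote \cite{breiman}; for ARD see also \cite{yee}.)
These quantities do not depend on the other columns.
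A term that passes its test once will pass it in every later round, so only the first round needs to be examined.

\subsection{Sparsity properties of M-STSBL, L-STSBL and MAP-STSBL}

As $|z|$ runs from $\sqrt s$ to $\infty$, the three quantities in Eq.~\eqref{eq:three} increase strictly and continuously from $0$, with limits $\infty$, $s$ and $\infty$.
Inverting the first gives $|z|=\phi(|\mu|)$, where
\begin{equation}
\phi(x)=\tfrac12\left(x+\sqrt{x^2+4s}\right).
\label{eq:phi}
\end{equation}
Since $\Sigma=s|\mu|/|z|$, the density in the likelihood test equals $h(|\mu|)$, where
\begin{equation}
h(x)=\cN\left(0\,\middle|\,x,\ sx/\phi(x)\right),\qquad x>0.
\label{eq:h}
\end{equation}
Because $\Sigma$ and $\mu^2/\Sigma$ both increase, with the limits just given, $h$ decreases strictly and continuously from $\infty$ to $0$.
Each test in Eq.~\eqref{eq:tests} is therefore equivalent to $|z|\ge\psi$, with
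\begin{equation}
\psi_{\mathrm{M}}=\phi(\tau),\qquad
\psi_{\mathrm{L}}=\phi\left(h^{-1}(\tau)\right),\qquad
\psi_{\mathrm{MAP}}=\sqrt{(2\tau+1)s}.
\label{eq:psi_thr}
\end{equation}
All three values exceed the ARD cutoff $\sqrt s$, so they are the cutoffs of the three methods.

\section{Comparison}\label{sec:comp}

Equations \eqref{eq:rates}, \eqref{eq:psi_reg} and \eqref{eq:psi_thr} complete the proof of the following statement.

\begin{theorem}[rates due to Rudy and Sapsis \cite{rudy}]
Assume the model \eqref{eq:model}, and let $\alpha>0$, $\lambda\ge0$ and $\tau>0$.
Each of the five methods has a unique output, and the thresholding methods remove no term after their first round.
The false positive and false negative rates for term $i$ are given by Eq.~\eqref{eq:rates}, with
\[
\psi=
\begin{cases}
\sigma\sqrt{\alpha/\rho_i} & \text{for ARDvi},\\[2pt]
\sqrt{\sigma^2/\rho_i+\lambda\sigma^4/\rho_i^2} & \text{for ARDr},\\[2pt]
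\phi(\tau) & \text{for M-STSBL},\\[2pt]
\phi\left(h^{-1}(\tau)\right) & \text{for L-STSBL},\\[2pt]
\sigma\sqrt{(2\tau+1)/\rho_i} & \text{for MAP-STSBL},
\end{cases}
\]
where $\phi$ and $h$ are defined by Eqs.~\eqref{eq:phi} and \eqref{eq:h} with $s=\sigma^2/\rho_i$.
\end{theorem}

The functions $\phi$ and $h$ are $\phi_{\sigma,\rho}$ and $\tilde h_{L,\rho,\sigma}$ in \cite{rudy}, where the precision $\phi(x)/(sx)$ is written as $(1+\sqrt{1+4s/x^2})/(2s)$.
The rates agree with those derived method by method in Sections 3 and 4 of that paper.
The summary of $FN$ in its Section 5 has $\sigma\psi$ in place of $\psi$, which is a misprint.

\subsection{Comparison of the methods}

The qualitative conclusions of \cite{rudy} can be read from the cutoffs.
Plain ARD has $FP=1-\erf(1/\sqrt2)\approx0.317$ for every $\sigma$.
If $d_0$ entries of $\bxi$ vanish, independence shows that it finds the true sparsity pattern with probability at most $0.683^{d_0}$.
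ARDvi with $\alpha=2\tau+1$ and MAP-STSBL have the same cutoffs, so they almost surely select the same terms.

For L-STSBL, Eq.~\eqref{eq:three} shows that $r=\psi_{\mathrm L}^2/s$ satisfies
\begin{equation}
(1-1/r)\,e^{r-1}=\frac{1}{2\pi s\tau^2}.
\end{equation}
As $s\to0$ with $\tau$ fixed, this forces $r\to\infty$, and taking logarithms gives $r=\log(1/s)+O(1)$.
Thus $\psi_{\mathrm L}\sim\sqrt{s\log(1/s)}$, and for fixed $\bxi$ both error rates tend to zero.
This also determines the behavior for large $\rho$, which \cite{rudy} estimated from a plot.
In the same limit $\psi_{\mathrm r}\sim\sqrt s$, which has order $\rho^{-1/2}$ and not the order $\rho^{-1}$ listed there.

\subsection{Comparison with earlier proofs}

The proof in \cite{rudy} substitutes $\gamma=|b|/\sqrt c$ into line 1, and inserts the resulting relation between $\sqrt c$ and $b$ into the subgradient conditions for line 2.
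For ARDr that relation is a cubic.
One direction of the selection rule then takes an appendix, which locates a critical point of the cubic, deduces a bound on $|b|$, and evaluates the cubic at a further point.
The thresholding methods inherit the radical from the quadratic case.
Here Eq.~\eqref{eq:key} gives both directions for all $\alpha$ and $\lambda$ at once, and the posterior quantities in Eq.~\eqref{eq:three} are rational in $|z|$.

The shortest other route we know goes through the marginal likelihood \cite{faul,babacan,aravkin,yee}.
It has three parts.
One isolates the dependence of a log-determinant and an inverse matrix on a single variance, by rank-one identities or by diagonalization.
One then differentiates and studies the sign of the derivative, including at the boundary.
Finally, because the theorem concerns fixed points of Alg.~\ref{alg:step}, one shows that these are stationary points of the likelihood, for example by the majorization argument of \cite{wipf}.
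Section~\ref{sec:reg} replaces all three parts.
Writing out one step of the iteration already identifies its fixed point, so the objective never has to be introduced.
The only tools needed are an eigenvector, a completed square and the monotonicity of $H$.

\section{Discussion}\label{sec:disc}

For orthogonal features, each of the five methods compares a least squares coefficient with a cutoff, and all five cutoffs follow from Eq.~\eqref{eq:key}.
Sections~\ref{sec:reg} and~\ref{sec:thr} hold for every vector $\by$.
The distribution of the noise enters only through Eq.~\eqref{eq:rates}, so the same cutoffs apply under any other noise law.
Appendix A adds that the iteration converges to its fixed point from every starting value, a fact the proof above does not need.

Like the analysis of \cite{rudy}, the argument requires orthogonal columns and a fixed value of $\sigma^2$.
Correlated columns or re-estimation of the noise couple the terms, and we make no claim about those cases.

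\section*{Appendix A: Convergence of Algorithm \ref{alg:step}}

We measure distance on a logarithmic scale, a standard device for monotone maps \cite{thompson}.
Convergence of other ARD updates for orthogonal features is studied in \cite{yee,yu}.

Write Eq.~\eqref{eq:step} as $v^+=T(v)=\max\{a,\ |z|(\lambda+1/v)^{-1/2}\}$.
For $v\ge w\ge a$,
\[
1\le\frac{\lambda+1/w}{\lambda+1/v}\le\frac vw,
\qquad\text{and hence}\qquad
1\le\frac{T(v)}{T(w)}\le\sqrt{\frac vw}.
\]
If $v^*$ is the fixed point and $v^{(k)}$ is the $k$th iterate from any $\gamma^{(0)}\ge0$, it follows that
\[
\left|\log\left(v^{(k)}/v^*\right)\right|\le 2^{-k}\left|\log\left(v^{(0)}/v^*\right)\right| .
\]
If $|z|>H(a)$, then $v^*>a$, so $\gamma^{(k)}>0$ for all large $k$.
If $|z|<H(a)$, then $v^*=a$ and the second entry of the maximum in Eq.~\eqref{eq:step} tends to $a|z|/H(a)<a$, so $\gamma^{(k)}=0$ for all large $k$.
With probability one, the iteration therefore reaches its final sparsity pattern in finitely many steps.

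\end{document}
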